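# Uniform convergence of multivariate penalized splines beyond the Sobolev embedding range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holland (2017) conjectured that tensor-product penalized splines attain optimal uniform rates of convergence. With many knots, her mean-square theory allows $d<4m$ covariates, where $m$ is the order of the penalty. When $d\ge 2m$, however, the penalty does not control point values. We prove the optimal uniform rate for the regression function on the whole cube in three cases: (i) $m\le3$ and $d<4m$; (ii) $m\ge4$ and $d<2m/\{1-\sin(\pi/2m)\}$, which includes $d\le 2m+3$; (iii) any $m$ and $d<4m$, if no term of the penalty involves more than two covariates. We assume Hölder smoothness at most $m$, a design density bounded above and below, and sub-Gaussian errors. With a suitable penalty factor, any number $k$ of quasi-uniform knots per axis is allowed, from the optimal order up to $k^d\ln k=o(n)$. For $d>4m$ the variance is too large for such a result. The main step is a regularity estimate for elliptic problems of order $2m$ with natural boundary conditions on a cube. We also treat low-order derivatives and the partially linear model.

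*AMS subject classifications:* 62G08, 62G20, 35J40, 41A15

*Keywords:* Penalized splines; Uniform convergence rates; Semilinear model; Corner regularity; Legendre polynomials

## 1. Introduction

In the partially linear model
$$\mathrm E(y\mid \mathbf x,\mathbf z)=\mathbf x^\top\boldsymbol\theta+g(\mathbf z),\qquad \mathbf z\in[0,1]^d,$$
Holland [11] estimates $g$ by tensor-product splines with $k$ knots per axis. The penalty is $\lambda$ times the integrated squares of all derivatives of order $m$. She derives mean-square rates when $k$ and $\lambda$ both vary with $n$, and conjectures in her Remark 4 that optimal uniform rates hold as well.

The difficulty depends on $\lambda k^{2m}/n$. If this ratio is bounded, the estimator smooths over a bounded number of knot intervals, and the methods used for regression splines apply. If it diverges, the penalty does the smoothing, which is the way penalized splines are meant to be used. Holland's theory then requires $d<4m$.

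In this second regime the estimator is a discretization of an elliptic problem of order $2m$ on the cube. For $d<2m$, Sobolev embedding bounds its point values. For $d\ge2m$ it does not, and for $m\ge2$ there is neither a maximum principle nor a reflection argument. One must rule out unbounded solutions at the edges and vertices. With the usual second-order penalty, this obstacle appears as soon as there are four covariates.

We overcome it by testing the equation against a fractional power of the Legendre operator in every coordinate. Each coordinate then contributes a gain in regularity, while only the coordinates that are differentiated in a given term of the penalty contribute a loss of positivity. There are at most $m$ of these, whatever the dimension.

Under the design and error conditions of Section 2, this proves the conjecture for the regression function throughout Holland's range $d<4m$ when $m\le3$. For her penalty with $m\ge4$, we prove it when $d<2m/\{1-\sin(\pi/2m)\}$. The remaining dimensions below $4m$ are not settled here in the regime of many knots.

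Section 2 defines the estimator. Section 3 gives the regularity theorem and the uniform rates. Section 4 treats the partially linear model. All proofs are in Appendix A.

### 1.1. Related literature

Stone [22] found the optimal uniform rates. Unpenalized splines attain them [5,12]. Uniform bounds are available for univariate smoothing splines [9] and univariate penalized splines [24], and there are bivariate results in [15,25]. For the mean-square theory with two tuning parameters, see [6,11,13]. The recent preprint [26] obtains optimal uniform rates for Sobolev-penalized global polynomial sieves in any dimension, with a suitably chosen penalty order. We know of no earlier uniform rate on the whole cube for Holland's estimator with $m\ge2$, $d>2m$ and $\lambda k^{2m}/n$ growing as a power of $n$.

In elliptic theory, Davies [7] proved Gaussian kernel bounds for $d<2m$. With rough coefficients such bounds can fail for $d>2m$ [8]. Even with constant coefficients, fourth-order Dirichlet problems can have unbounded solutions at conical points when $d\ge8$ [18]. On convex domains, the biharmonic Dirichlet problem is regular in every dimension [16], but that result concerns a different boundary condition.

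Our proof borrows several ideas. Proving regularity through the positivity of a weighted form follows Maz'ya [17]. The exponential weights are from [7], their use in Galerkin spaces rests on superapproximation [19], and the passage from the continuous problem to splines follows the compactness method of [2]. We have not seen the Legendre test function of Lemmas 3 and 4 elsewhere.

### 1.2. Notation

Let $\mathcal Z=[0,1]^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal Z)$, and $\langle u,v\rangle_n=n^{-1}\sum_i u(\mathbf z_i)v(\mathbf z_i)$. For a vector, $\|\mathbf y\|_n^2=n^{-1}\sum_i y_i^2$. The vector of all partial derivatives of order $j$ is $\nabla^jv$. The class $C^\alpha$ consists of functions whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $k$ or $\lambda$.

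For $\mathbf z\in\mathcal Z$ and $0<t\le1$, let $B(\mathbf z,t)$ be the cube of side $t$ centered at $\mathbf z$, shifted in each coordinate by the least amount that puts it inside $\mathcal Z$. These cubes increase with $t$. The cube $B(\mathbf z,t)$ contains every point of $\mathcal Z$ within sup-distance $t/2$ of $\mathbf z$.

## 2. Model, estimator, and other preliminaries

We observe
$$y_i=\mathbf x_i^\top\boldsymbol\theta+g(\mathbf z_i)+\varepsilon_i,\qquad \mathrm E(\varepsilon_i\mid \mathbf x_i,\mathbf z_i)=0,\qquad i=1,\dots,n.$$
Let $\mathcal S$ be the space of tensor-product splines of order $r$ on $\mathcal Z$ with simple knots. We call the boxes cut out by the knots *cells*.

**Assumption 1.** (a) The observations are i.i.d., and $\mathbf z_i$ has a density on $\mathcal Z$ bounded above and away from zero. (b) $g\in C^\alpha(\mathcal Z)$ with $0<\alpha\le r$.

**Assumption 2.** (a) $r\ge m+1$, and all knot spacings are $\asymp h:=1/k$. (b) $k\to\infty$, $k^d\ln k/n\to0$, and $0\le\lambda\le n$.

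**Assumption 3.** Either (a) $\mathrm E\{\exp(\varepsilon_i^2/C)\mid\mathbf x_i,\mathbf z_i\}\le2$ for some $C$, or (b) $\mathrm E(|\varepsilon_i|^q\mid\mathbf x_i,\mathbf z_i)$ is bounded for some $q>2$ and $k^d\ln n=O(n^{1-2/q})$.

We consider the penalties
$$J_B(u,v)=\sum_{|\ell|=m}c_\ell\int_B\partial^\ell u\,\partial^\ell v,\qquad J=J_{\mathcal Z}.$$
The weights $c_\ell\ge0$ are fixed, and they are positive for the $d$ pure derivatives $\partial_i^m$. Holland's penalty has $c_\ell=1$, the thin-plate penalty has $c_\ell=m!/\ell!$, and the additive penalty has only pure derivatives.

The smoother $L$ maps $\mathbf y\in\mathbb R^n$ to
$$L\mathbf y=\arg\min_{u\in\mathcal S}\ \sum_{i=1}^n\{y_i-u(\mathbf z_i)\}^2+\lambda J(u,u).$$
Put $\tau=\lambda/n$ and define the effective bandwidth
$$b=\max\{h,\tau^{1/2m}\}.$$

Let $\nu$ be the largest number of nonzero entries of an index $\ell$ with $c_\ell>0$. Our results involve
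$$p_*=\max\Big\{\frac1\nu,\ \sin\frac{\pi}{2m}\Big\},\qquad \sigma_*=m-\frac{(1-p_*)d}{2},\qquad \gamma=\min\Big\{\sigma_*,\ 2m-\frac d2\Big\}.$$

If $m\le3$ or $\nu\le2$, then $p_*\ge1/2$, so **$\gamma>0$ exactly when $d<4m$**. If $m\ge4$, then $\gamma>0$ whenever $d<2m/\{1-\sin(\pi/2m)\}$. This includes $d\le2m+3$, since $2m\sin(\pi/2m)\ge3$. For Holland's pen-alty the ranges compare as follows.

| Penalty order $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Largest $d$ with $d<2m$ | 1 | 3 | 5 | 7 | 9 | 11 |
| Largest $d$ with $\gamma>0$ | 3 | 7 | 11 | 12 | 14 | 16 |
| Largest $d$ with $d<4m$ | 3 | 7 | 11 | 15 | 19 | 23 |

We call a multi-index $\beta$ *admissible* if either

- (A) $|\beta|<\gamma$, or
- (B) $|\beta|<m$ and $\lambda k^{2m}/n$ is bounded.

Case (A) is the main one, since it places no restriction on $\lambda k^{2m}/n$.

## 3. Uniform convergence rates in the nonparametric regression model

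The first result concerns the penalty alone and holds for all $m$ and $d$.

**Theorem 1.** *Let $\kappa<p_*d/2$ and $t_0>0$. Suppose $\mathbf z_0\in\mathcal Z$, $w\in H^m(\mathcal Z)$, and $J(w,v)=0$ for every $v\in C^\infty(\mathcal Z)$ that vanishes outside $\{|\mathbf z-\mathbf z_0|_\infty\le t_0\}$. Then*
$$J_{B(\mathbf z_0,t)}(w,w)\le C\,t^{2\kappa}\|w\|^2_{H^m(\mathcal Z)},\qquad 0<t\le1,$$
*where $C$ does not depend on $w$, $\mathbf z_0$ or $t$.*

The test functions need not vanish on $\partial\mathcal Z$, and $\mathbf z_0$ may be a vertex.

**Remark 1.** By Campanato's characterization of Hölder spaces [4], $w$ is Hölder continuous near $\mathbf z_0$ whenever $\sigma_*>0$. For the biharmonic equation with natural boundary conditions, this covers every $d\le13$. The exponent $\sigma_*$ exceeds the Sobolev exponent $m-d/2$ by $p_*d/2$, a gain that grows with the dimension.

Next we bound the weights of the smoother, defined by $\partial^\beta(L\mathbf y)(\mathbf z)=\sum_iw_{i,\beta}(\mathbf z)y_i$.

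**Theorem 2.** *Suppose Assumptions 1(a) and 2 hold and $\beta$ is admissible. There is an event $\mathcal E_n$, depending only on the design and the knots, such that $\Pr(\mathcal E_n)\to1$ and, on $\mathcal E_n$, uniformly in $\mathbf z\in\mathcal Z$,*
$$\sum_i|w_{i,\beta}(\mathbf z)|\lesssim b^{-|\beta|},\qquad \sum_iw_{i,\beta}(\mathbf z)^2\lesssim\frac{b^{-2|\beta|}}{nb^d},\qquad \max_i|w_{i,\beta}(\mathbf z)|\lesssim\frac{b^{-|\beta|}}{n(bh)^{d/2}}.$$

In particular, if $\gamma>0$, the smoother is bounded in the maximum norm by a constant that is free of $k$ and $\lambda$.

Let $\mathbf g=(g(\mathbf z_i))_i$ and $\boldsymbol\varepsilon=(\varepsilon_i)_i$. The estimator in the nonparametric model is $\hat g_0=L(\mathbf g+\boldsymbol\varepsilon)$. Define
$$\Delta_n=\begin{cases}b^\alpha,&\alpha\le m,\\ h^\alpha+\tau b^{-m},&\alpha>m.\end{cases}$$

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\beta$ is admissible, and $|\beta|<\alpha$. Then*
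$$\sup_{\mathbf z\in\mathcal Z}|\partial^\beta\hat g_0(\mathbf z)-\partial^\beta g(\mathbf z)|=O_p\Big\{b^{-|\beta|}\Big(\Delta_n+\sqrt{\frac{\ln n}{nb^d}}\Big)\Big\}.\tag{1}$$
*The right side equals Stone's optimal rate $(\ln n/n)^{(\alpha-|\beta|)/(2\alpha+d)}$ in each of the following cases.*

*(a) $|\beta|<\gamma$, $\alpha\le m$, $\lambda\asymp n(\ln n/n)^{2m/(2\alpha+d)}$, and $k\gtrsim(n/\ln n)^{1/(2\alpha+d)}$.*

*(b) $|\beta|<m$, $k\asymp(n/\ln n)^{1/(2\alpha+d)}$, and $\lambda\lesssim nk^{-m-\max(\alpha,m)}$, for any $m$ and $d$.*

In part (a), $k$ is bounded above only by Assumptions 2 and 3. The next result shows that the term $2m-d/2$ in $\gamma$ cannot be increased.

**Proposition 1.** *Suppose Assumptions 1(a) and 2 hold, $\mathrm E(\varepsilon_i^2\mid\mathbf z_i)$ is finite and bounded away from zero, and $\lambda k^{2m}\ge n$. For $0\le j\le m$ and large $n$, on $\mathcal E_n$,*
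$$\sum_{|\beta|=j}\int_{\mathcal Z}\mathrm{Var}\{\partial^\beta\hat g_0(\mathbf z)\mid\mathbf z_1,\dots,\mathbf z_n\}\,d\mathbf z\gtrsim\frac{(bk)^{d+2j-4m}}{nb^{d+2j}}.$$

**Remark 2.** Take $\lambda$ as in Theorem 3(a), and let $bk$ grow as a power of $n$. If $j>2m-d/2$, the variance exceeds the square of the optimal uniform rate by a power of $n$. Thus, for $m\le3$ or $\nu\le2$, the threshold $4m$ for the regression function is sharp. We do not decide the case $d=4m$, and we do not claim that $\sigma_*$ is the best possible exponent.

## 4. Uniform estimation in the partially linear model

Let $\mathbf R$ be the matrix that maps $\mathbf y$ to $((L\mathbf y)(\mathbf z_i))_i$. Put $\tilde{\mathbf X}=(\mathbf I-\mathbf R)\mathbf X$ and $\tilde{\mathbf y}=(\mathbf I-\mathbf R)\mathbf y$, where $\mathbf X$ has rows $\mathbf x_i^\top$. The estimators of [11] are
$$\hat{\boldsymbol\theta}=(\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-}\tilde{\mathbf X}^\top\tilde{\mathbf y},\qquad \hat g=L(\mathbf y-\mathbf X\hat{\boldsymbol\theta}).$$

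**Assumption 4.** $\mathbf x_i$ is bounded, and the smallest eigenvalue of $\mathrm{Var}(\mathbf x_i\mid\mathbf z_i)$ is bounded away from zero.

**Theorem 4.** *Under the conditions of Theorem 3 and Assumption 4, the conclusions of Theorem 3 hold for $\hat g$.*

No smoothness of $\mathrm E(\mathbf x\mid\mathbf z)$ is needed, and the errors may be heteroskedastic.

## Appendix A

### A.1. Preliminary lemmas

For a box $B$ and a scale $s$, let
$$\|v\|_{s,B}^2=\sum_{|\beta|\le m}s^{2|\beta|}\|\partial^\beta v\|^2_{L^2(B)}.$$
Let $\mathcal N$ be the null space of $J$. It consists of polynomials of degree less than $m$ in each variable, so $\mathcal N\subset\mathcal S$. It is invariant under translations and dilations. We use three standard facts.

**(F1)** The Aronszajn–Smith inequality [1,21] states that $\|v\|_{H^m(\mathcal Z)}\lesssim\|v\|+\sum_i\|\partial_i^mv\|$. By scaling and Rellich's theorem, on a cube $B$ of side $t$,
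$$\|v\|_{t,B}^2\lesssim\|v\|_{L^2(B)}^2+t^{2m}J_B(v,v),\qquad \min_{\varphi\in\mathcal N}\|v-\varphi\|_{L^2(B)}^2\lesssim t^{2m}J_B(v,v).$$

**(F2)** All norms on polynomials of fixed degree are equivalent. We call the scaled versions of this fact inverse inequalities.

**(F3)** There is a linear projection $\Pi$ onto $\mathcal S$ with the following properties [20, Ch. 12]. On a cell $Q$, $\Pi v$ depends only on the values of $v$ in a box $\tilde Q\supset Q$ with sides $\asymp h$. Its $L^2(Q)$ and $L^\infty(Q)$ norms are bounded by a constant times the corresponding norms of $v$ on $\tilde Q$.

Subtracting a local polynomial approximation gives, in either norm,
$$\|\partial^\beta(v-\Pi v)\|_Q\lesssim h^{j-|\beta|}\|\nabla^jv\|_{\tilde Q},\qquad |\beta|\le j\le m+1,\quad|\beta|\le m.$$
In the same way, for $v\in C^\alpha$,
$$\|\partial^\beta(v-\Pi v)\|_\infty\lesssim h^{\alpha-|\beta|}\quad(|\beta|<\alpha),\qquad \|\nabla^m\Pi v\|_\infty\lesssim h^{\min(\alpha-m,0)}.$$

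**Lemma 1.** *Under Assumptions 1(a) and 2, there is an event $\mathcal E_n$ with probability tending to one on which*
$$\frac1n\sum_{\mathbf z_i\in Q}\varphi(\mathbf z_i)^2\asymp\int_Q\varphi^2$$
*for every cell $Q$ and every polynomial $\varphi$ of degree less than $r$ in each variable.*

*Proof.* This is well known; see [12]. An orthonormal basis of these polynomials on $Q$ has $r^d$ elements, each bounded by $Ch^{-d/2}$. The matrix Chernoff inequality [23] and a union bound give failure probability at most $Ck^d\exp(-cn/k^d)$, which tends to zero. ∎

The next lemma localizes both the continuous and the discrete problem. For $\mathbf z_0\in\mathcal Z$ and $s,\delta\in(0,1]$, put
$$\rho(\mathbf z)=\exp\{-\delta(1+|\mathbf z-\mathbf z_0|^2/s^2)^{1/2}\},\qquad \|v\|_\rho^2=\sum_{|\beta|\le m}s^{2|\beta|}\int_{\mathcal Z}\rho\,(\partial^\beta v)^2.$$
Define $\|v\|_{1/\rho}$ likewise.

**Lemma 2.** *Consider either of the following settings, for an arbitrary $\tau\in[0,1]$.*

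*(i) $V=H^m(\mathcal Z)$, $\tau=s^{2m}>0$, and $[\cdot,\cdot]=\langle\cdot,\cdot\rangle$.*

*(ii) $V=\mathcal S$, $s=\max\{h,\tau^{1/2m}\}$, and $[\cdot,\cdot]$ is $\langle\cdot,\cdot\rangle$ or, on $\mathcal E_n$, $\langle\cdot,\cdot\rangle_n$.*

*There is a fixed $\delta>0$ such that, uniformly in $\mathbf z_0$, $\tau$ and $u\in V$,*
$$\|u\|_\rho\lesssim\sup_{0\ne v\in V}\frac{[u,v]+\tau J(u,v)}{\|v\|_{1/\rho}}.$$
*In particular, if $[u,v]+\tau J(u,v)=\langle f,v\rangle+\tau\langle F,\nabla^mv\rangle$ for all $v\in V$, then*
$$\|u\|_\rho\lesssim\|\rho^{1/2}f\|+\tau s^{-m}\|\rho^{1/2}F\|.\tag{A.1}$$

*Proof.* In setting (i), take as cells congruent cubes of side in $[s/2,s]$, let $\Pi$ be the identity, and let $\tilde Q=Q$. In both settings take $v=\Pi(\rho u)$, and let $\rho_Q$ be the value of $\rho$ at the center of $Q$.

For $0<|\beta|\le m$ we have $|\partial^\beta\rho|\lesssim\delta s^{-|\beta|}\rho$. Hence $|\rho-\rho_Q|\lesssim\delta\rho_Q$ on $\tilde Q$. Since $v-\rho_Qu=\Pi\{(\rho-\rho_Q)u\}$, (F3) and the Leibniz rule give
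$$\|v-\rho_Qu\|_{s,Q}\lesssim\delta\rho_Q\|u\|_{s,\tilde Q}.$$
It follows that $\|v\|_{1/\rho}\lesssim\|u\|_\rho$. Summing over cells, and using Lemma 1 for the empirical inner product,
$$[u,v]+\tau J(u,v)\ge c\sum_Q\rho_Q\{\|u\|^2_{L^2(Q)}+\tau J_Q(u,u)\}-C\delta\|u\|_\rho^2.$$

The sum on the right is $\gtrsim\|u\|_\rho^2$. If $\tau=s^{2m}$, this follows from (F1) on cubes of side $\asymp s$, on which $\rho$ varies by a bounded factor. Otherwise $s=h$, and it follows from (F2). None of these constants depends on $\delta$, so a small $\delta$ completes the proof. ∎

We now construct the test function. Let $P_a$ be the Legendre polynomials on $[-1,1]$, normalized by $P_a(1)=1$. They satisfy
$$\Lambda P_a=\mu_aP_a,\qquad \Lambda w=-\{(1-x^2)w'\}',\qquad \mu_a=a(a+1).$$
Let $\mathcal P_N$ be the complex polynomials of degree at most $N$, with the inner product of $L^2(-1,1)$. For $0<p<1$ define
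$$TP_0=P_0,\qquad TP_a=\mu_a^pP_a\quad(a\ge1).$$
An operator $M$ *has angle* $\theta$ if $|\arg\langle Mw,w\rangle|\le\theta$ for all $w\neq0$. We write $\operatorname{Re}M=(M+M^*)/2$.

**Lemma 3.** *For $0\le j\le m\le N$ there is an operator $M_j$ on $\mathcal P_{N-j}$ with $(Tu)^{(j)}=M_ju^{(j)}$ for all $u\in\mathcal P_N$, such that:*

*(a) $\operatorname{Re}M_j\ge\frac23(1+\Lambda)^p$;*

*(b) $M_0$ has angle $0$, $M_1$ has angle $\arcsin p$, and every $M_j$ has angle $\pi p/2$.*

*Proof.* For $M_0=T$ both claims hold because $\mu_a\ge2$ for $a\ge1$.

Let $j\ge1$. Differentiation gives $(\Lambda u)^{(j)}=\Lambda_ju^{(j)}$, where
$$\Lambda_jw=\Lambda w+2jxw'+j(j+1)w.$$
On $\mathcal P_{N-j}$ this operator has the basis of eigenvectors $P_a^{(j)}$, with eigenvalues $\mu_a$, $j\le a\le N$. Thus $M_j=\Lambda_j^p$. Integration by parts yields
$$\operatorname{Re}\langle\Lambda_jw,w\rangle=\langle\Lambda w,w\rangle+j\{|w(1)|^2+|w(-1)|^2\}+j^2\|w\|^2,$$
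so $\operatorname{Re}\Lambda_j\ge1+\Lambda$. By Kato's theorem [14], the $p$th power of a matrix with positive definite real part has angle $\pi p/2$.

For such a matrix $M$ we have $\operatorname{Re}(M^{-1})\le(\operatorname{Re}M)^{-1}$. Hence $\operatorname{Re}(\Lambda_j+t)^{-1}\le(1+\Lambda+t)^{-1}$ for $t>0$. Inserting this in
$$\Lambda_j^p=\frac{\sin\pi p}{\pi}\int_0^\infty t^{p-1}\{1-t(\Lambda_j+t)^{-1}\}\,dt$$
proves (a). This step is a known matrix inequality; see [3].

It remains to improve the angle of $M_1$. Integration by parts and $P_a'(1)=\mu_a/2$ show that $\int P_a'P_{a'}'$ equals $\min(\mu_a,\mu_{a'})$ if $a+a'$ is even, and zero otherwise. With $x=\ln(\mu_{a'}/\mu_a)$, for $a,a'\ge1$,
$$\mu_{a'}^p\min(\mu_a,\mu_{a'})=(\mu_a\mu_{a'})^{(1+p)/2}e^{(px-|x|)/2}.$$
By Fourier inversion,
$$e^{(px-|x|)/2}=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\mathrm iyx}}{D(y)}\,dy,\qquad D(y)=\frac{1-p^2}4+y^2+\mathrm ipy.$$
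Therefore, for $u=\sum_a u_aP_a$,
$$\langle M_1u',u'\rangle=\frac1{2\pi}\sum_{e=0}^1\int_{\mathbb R}\Big|\sum_{a\ge1,\ a\equiv e\ (\mathrm{mod}\ 2)}u_a\mu_a^{(1+p)/2+\mathrm iy}\Big|^2\frac{dy}{D(y)}.$$
Since $(1-p^2)/4+y^2\ge|y|\sqrt{1-p^2}$, we have $|\arg D(y)|\le\arcsin p$. The integral lies in the same sector. ∎

By (F1), the form $J$ with domain $H^m(\mathcal Z)$ is closed. Let $A\ge0$ be its self-adjoint operator in $L^2(\mathcal Z)$, and put $G_s=(1+s^{2m}A)^{-1}$.

**Lemma 4.** *For every $\kappa<p_*d/2$ there is an integer $I$ such that, for all $f\in L^2(\mathcal Z)$ and all cubes $B\subset\mathcal Z$ of side $t$,*
$$J_B(G_1^If,G_1^If)\lesssim t^{2\kappa}\|f\|^2.$$

*Proof.* Rescale $\mathcal Z$ to $[-1,1]^d$, which multiplies the weights $c_\ell$ by a common constant. For the coefficients $\hat u_{\mathbf a}$ of $u$ in the orthonormal tensor Legendre basis, and any real $p$, put
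$$\|u\|_{[p]}^2=\sum_{\mathbf a}\prod_{i=1}^d(1+\mu_{a_i})^p\,|\hat u_{\mathbf a}|^2.$$
We first work in $\mathcal P_N^{\otimes d}$, with constants independent of $N$.

*Step 1: positivity.* Let $0<p<p_*$ and $\mathbf T=T^{\otimes d}$. Then
$$\partial^\ell\mathbf Tu=(M_{\ell_1}\otimes\dots\otimes M_{\ell_d})\,\partial^\ell u.$$
Let $\theta_0=0$, $\theta_1=\arcsin p$, and $\theta_j=\pi p/2$ for $j\ge2$. Because $\arcsin p\le\pi p/2\le2\arcsin p$, every $\ell$ with $c_\ell>0$ satisfies
$$\sum_i\theta_{\ell_i}\le\Theta:=\min\{\nu\pi p/2,\ m\arcsin p\}<\pi/2.$$

Write $M_j=S_j^{1/2}(1+\mathrm iK_j)S_j^{1/2}$, where $S_j=\operatorname{Re}M_j$ and $K_j$ is Hermitian. By Lemma 3, $\|K_j\|\le\tan\theta_j$. The operator $\bigotimes_i(1+\mathrm iK_{\ell_i})$ is normal. Its eigenvalues have modulus at least one and argument at most $\Theta$ in absolute value. Consequently,
$$\operatorname{Re}\bigotimes_iM_{\ell_i}\ge\cos\Theta\,\bigotimes_iS_{\ell_i}.$$
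Together with Lemma 3(a), this gives, for real $u$,
$$\langle u,\mathbf Tu\rangle+J(u,\mathbf Tu)\gtrsim E_p(u)^2:=\|u\|_{[p]}^2+\sum_\ell c_\ell\|\partial^\ell u\|_{[p]}^2.\tag{A.2}$$

*Step 2: iteration.* In one variable, the identity $(2a+1)P_a=P_{a+1}'-P_{a-1}'$ implies
$$|\hat u_a|\lesssim a^{-1}\{|\widehat{(u')}_{a-1}|+|\widehat{(u')}_{a+1}|\},\qquad a\ge1.$$
Applying this $m$ times gives $\|u\|_{[p+m]}\lesssim\|u\|_{[p]}+\|u^{(m)}\|_{[p]}$. In $d$ variables we have $\prod_i(1+\mu_{a_i})^{m/d}\le\sum_i(1+\mu_{a_i})^m$, and hence
$$\|u\|_{[p+m/d]}\lesssim E_p(u).$$

Let $u=G_{1,N}f$ be the Galerkin solution of $\langle u,v\rangle+J(u,v)=\langle f,v\rangle$ in $\mathcal P_N^{\otimes d}$. This space is invariant under $\mathbf T$, so we may take $v=\mathbf Tu$. Then (A.2) gives $E_p(u)^2\lesssim\|f\|_{[p-m/d]}\|u\|_{[p+m/d]}$. Thus
$$\|G_{1,N}f\|_{[p+m/d]}+E_p(G_{1,N}f)\lesssim\|f\|_{[p-m/d]},\qquad 0<p<p_*.$$

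Fix $p\in(0,p_*)$ with $p>2\kappa/d$. Apply the last bound successively with the exponents $\min\{(2i-1)m/d,\,p\}$, $i=1,2,\dots$. After a fixed number $I$ of steps,
$$E_p(G_{1,N}^If)\lesssim\|f\|.\tag{A.3}$$

*Step 3: small cubes.* Let $w\in\mathcal P_N$. Integrate $w'$ from a point of $[-\frac12,\frac12]$ at which $|w|\le\|w\|$. The Cauchy–Schwarz inequality gives
$$|w(x)|^2\lesssim\{1-\ln(1-|x|)\}\,\langle(1+\Lambda)w,w\rangle.$$
For an interval $U$ of length $2t$, define $E_U$ on $\mathcal P_N$ by $\langle E_Uw,w\rangle=\int_U|w|^2$. Then $0\le E_U\le1$ and $E_U\le Ct\ln(e/t)(1+\Lambda)$. Since $x\mapsto x^p$ is operator monotone,
$$E_U\le E_U^p\le\{Ct\ln(e/t)\}^p(1+\Lambda)^p.$$

Taking tensor products and using $pd>2\kappa$, we get $\int_B|w|^2\lesssim t^{2\kappa}\|w\|_{[p]}^2$ on $\mathcal P_N^{\otimes d}$. Apply this to $w=\partial^\ell G_{1,N}^If$ and use (A.3). This proves the claim for $G_{1,N}$. Polynomials are dense in $H^m$, so $G_{1,N}^If\to G_1^If$ in $H^m$ as $N\to\infty$. ∎

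### A.2. Proofs of theorems

**Proof of Theorem 1.** Choose $\kappa<\kappa'<p_*d/2$, and let $I$ be given by Lemma 4 for $\kappa'$. Put $s=t^\eta$, where $\eta\in(0,1)$ satisfies $2mI\eta\le\kappa'-\kappa$. Decompose
$$w=G_s^Iw+\sum_{i=0}^{I-1}G_s^iu,\qquad u=w-G_sw.$$

For the first term, the spectral theorem gives $G_s^Iw=G_1^If$ with $\|f\|\le s^{-2mI}\|w\|$. By Lemma 4,
$$J_{B(\mathbf z_0,t)}(G_s^Iw,G_s^Iw)\lesssim t^{2\kappa'}s^{-4mI}\|w\|^2\le t^{2\kappa}\|w\|^2.$$

For the other terms, let $\chi$ be smooth, equal to zero within sup-distance $t_0/2$ of $\mathbf z_0$, and equal to one beyond sup-distance $t_0$. The hypothesis and a density argument give, for all $v\in H^m(\mathcal Z)$,
$$\langle u,v\rangle+s^{2m}J(u,v)=s^{2m}J(w,v)=s^{2m}J(w,\chi v).$$
On the support of $\chi$ we have $\rho\le e^{-\delta t_0/2s}$. The right side is therefore at most
$$Cs^me^{-\delta t_0/4s}\|w\|_{H^m}\|v\|_{1/\rho}.$$
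Lemma 2, followed by repeated use of (A.1), yields
$$\|G_s^iu\|_\rho\lesssim s^me^{-\delta t_0/4s}\|w\|_{H^m},\qquad 0\le i<I.$$
Since $t\le s$, we have $\rho\gtrsim1$ on $B(\mathbf z_0,t)$. Hence
$$J_{B(\mathbf z_0,t)}(G_s^iu,G_s^iu)\lesssim\exp(-\delta t_0t^{-\eta}/2)\,\|w\|_{H^m}^2\lesssim t^{2\kappa}\|w\|^2_{H^m}.\qquad∎$$

**Proof of Theorem 2.** Define
$$\|v\|_{(t)}=\sup_{\mathbf z}\,t^{-d/2}\|v\|_{L^2(B(\mathbf z,t))}.$$
In Steps 1–3, let $u\in\mathcal S$ satisfy
$$J(u,v)=\langle f,v\rangle+\langle F,\nabla^mv\rangle\qquad\text{for all }v\in\mathcal S.\tag{A.4}$$
Put
$$\omega(t)=\sup_{\mathbf z}\min_{\varphi\in\mathcal N}t^{-d/2}\|u-\varphi\|_{L^2(B(\mathbf z,t))},\qquad e(t)=t^{2m}\|f\|_{(t)}+t^m\|F\|_{(t)},$$
and let $\varphi_{\mathbf z,t}$ be the minimizer.

*Step 1: an energy bound.* We claim that, for $h\le t\le1$,
$$t^{-d/2}\|u-\varphi_{\mathbf z,t}\|_{t,B(\mathbf z,t)}\lesssim\omega(t)+e(t).\tag{A.5}$$
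The spline $\bar u=u-\varphi_{\mathbf z,t}$ satisfies
$$\langle\bar u,v\rangle+t^{2m}J(\bar u,v)=\langle\bar u+t^{2m}f,v\rangle+t^{2m}\langle F,\nabla^mv\rangle.$$
By (A.1), with center $\mathbf z$ and scale $t$,
$$\|\bar u\|_\rho\lesssim\|\rho^{1/2}\bar u\|+t^{d/2}e(t).$$

A point $\mathbf z'$ within distance $jt$ of $\mathbf z$ can be reached in $O(1+j)$ steps of length at most $t/2$. The cubes at consecutive points share a cube of side $t/2$. On that cube their minimizers differ by $O(\omega(t))$, and away from it the difference grows at most polynomially. Thus
$$\|\bar u\|_{L^2(B(\mathbf z',t))}\lesssim(1+j)^Ct^{d/2}\omega(t).$$
Summing against the exponential weight gives $\|\rho^{1/2}\bar u\|\lesssim t^{d/2}\omega(t)$, which proves (A.5).

*Step 2: decay above the knot spacing.* Let $0<\sigma<\sigma_*$. We claim that there are $\vartheta\in(0,\frac12)$ and $M\ge1$ such that
$$\omega(\vartheta t)\le\vartheta^\sigma\omega(t)+Me(t)\qquad\text{whenever }Mh\le t\le1.\tag{A.6}$$
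Fix $\sigma'\in(\sigma,\sigma_*)$ and a value of $\vartheta$, to be specified below. Suppose that no $M$ works. Then there is a sequence of spline spaces, solutions $u_i$ of (A.4), and scales $t_i$ such that, after normalization,
$$h_i/t_i\to0,\qquad \omega_i(\vartheta t_i)=1,\qquad \omega_i(t_i)\le\vartheta^{-\sigma},\qquad e_i(t_i)\to0.$$

Let $\boldsymbol\xi_i$ attain the supremum in $\omega_i(\vartheta t_i)$. Translate and dilate $B(\boldsymbol\xi_i,t_i)$ onto $\mathcal Z$. This takes $u_i-\varphi_{\boldsymbol\xi_i,t_i}$ to a function $w_i$, the point $\boldsymbol\xi_i$ to a point $\boldsymbol\zeta_i$, and $B(\boldsymbol\xi_i,\vartheta t_i)$ to $B(\boldsymbol\zeta_i,\vartheta)$.

By (A.5), along a subsequence, $\boldsymbol\zeta_i\to\boldsymbol\zeta$ and $w_i\to w$ weakly in $H^m$ and strongly in $L^2$. Moreover $\|w\|_{H^m}\le C\vartheta^{-\sigma}$, with $C$ independent of $\vartheta$.

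Let $v\in C^\infty(\mathcal Z)$ vanish beyond sup-distance $1/4$ from $\boldsymbol\zeta$. Pull it back to $B(\boldsymbol\xi_i,t_i)$ and extend it by zero, obtaining $v_i$. For large $i$, the support of $v_i$ lies within sup-distance $t_i/3$ of $\boldsymbol\xi_i$. Hence $v_i$ is smooth on $\mathcal Z$, and $\Pi v_i$ is supported in $B(\boldsymbol\xi_i,t_i)$.

By (F3), the rescaled $\Pi v_i$ differs from $v$ by $O(h_i/t_i)$ in $H^m$. Testing (A.4) with $\Pi v_i$ therefore gives
$$|J(w_i,v)|=O\{e_i(t_i)+h_i/t_i\},$$
so $J(w,v)=0$.

Now apply Theorem 1 with $\kappa=\sigma'-m+d/2<p_*d/2$, followed by (F1):
$$1\le\min_{\varphi\in\mathcal N}\vartheta^{-d/2}\|w-\varphi\|_{L^2(B(\boldsymbol\zeta,\vartheta))}\le C\vartheta^{\sigma'}\|w\|_{H^m}\le C'\vartheta^{\sigma'-\sigma}.$$
The first inequality comes from the strong convergence and $\omega_i(\vartheta t_i)=1$. Since $C'$ does not depend on $\vartheta$, a small $\vartheta$ gives a contradiction. This proves (A.6).

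*Step 3: a uniform bound.* Let $|\beta|<\gamma$ and $h\le b\le1$. We claim that
$$\|\partial^\beta u\|_\infty\lesssim b^{-|\beta|}D,\qquad D=\|u\|_{(b)}+b^{2m}\|f\|_{(b)}+b^m\|F\|_\infty.\tag{A.7}$$
Choose $|\beta|<\sigma<\gamma$. For $t\le b$ we have $\|f\|_{(t)}\le(b/t)^{d/2}\|f\|_{(b)}$. Since $\gamma\le\min(m,2m-d/2)$, it follows that $e(t)\le(t/b)^\gamma D$.

Put $t_j=\vartheta^jb$, and let $j_*$ be the first index with $t_{j_*}<Mh$. Then $t_{j_*}\asymp h$. Iterating (A.6) gives
$$\omega(t_j)\lesssim\vartheta^{j\sigma}D,\qquad j\le j_*.$$
Fix $\mathbf z$ and write $\varphi_j=\varphi_{\mathbf z,t_j}$. Inverse inequalities give
$$|\partial^\beta\varphi_0(\mathbf z)|\lesssim b^{-|\beta|}D,$$
$$|\partial^\beta(\varphi_{j+1}-\varphi_j)(\mathbf z)|\lesssim t_j^{-|\beta|}\omega(t_j),$$
$$|\partial^\beta(u-\varphi_{j_*})(\mathbf z)|\lesssim t_{j_*}^{-|\beta|}\omega(t_{j_*}).$$
For the last bound, note that a cell containing $\mathbf z$ meets $B(\mathbf z,t_{j_*})$ in a box with sides $\asymp h$. Summing the resulting geometric series proves (A.7).

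*Step 4: the smoother.* Work on $\mathcal E_n$. For $\mathbf y\in\mathbb R^n$, let $f_{\mathbf y}$ be the function that, on each cell $Q$, is the $L^2(Q)$ representer of
$$\varphi\mapsto\frac1n\sum_{\mathbf z_i\in Q}y_i\varphi(\mathbf z_i)$$
among polynomials of degree less than $r$ in each variable. By Lemma 1,
$$\|f_{\mathbf y}\|^2_{L^2(Q)}\lesssim\frac1n\sum_{\mathbf z_i\in Q}y_i^2.\tag{A.8}$$

Suppose that $u\in\mathcal S$ satisfies
$$\langle u,v\rangle_n+\tau J(u,v)=\langle f,v\rangle+\tau\langle F,\nabla^mv\rangle\qquad\text{for all }v\in\mathcal S.$$
We show that, for admissible $\beta$,
$$\|\partial^\beta u\|_\infty\lesssim b^{-|\beta|}\{\|f\|_{(b)}+\tau b^{-m}\|F\|_\infty\}.\tag{A.9}$$
By (A.1) with scale $b$, the norm $\|u\|_{(b)}$ is bounded by a constant times the expression in braces. If $b=h$, or if case (B) holds, then $b\asymp h$ and (A.9) follows from (F2).

Otherwise $\tau=b^{2m}$ and $|\beta|<\gamma$. Let $\mathbf u=(u(\mathbf z_i))_i$. Then (A.4) holds with $(f-f_{\mathbf u})/\tau$ in place of $f$. By (A.8) and Lemma 1, $\|f_{\mathbf u}\|_{(b)}\lesssim\|u\|_{(b)}$. Thus (A.9) follows from (A.7).

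Finally, $u=L\mathbf y$ corresponds to $f=f_{\mathbf y}$ and $F=0$. From (A.8) and Lemma 1,
$$\|f_{\mathbf y}\|_{(b)}\lesssim\min\{\|\mathbf y\|_\infty,\ b^{-d/2}\|\mathbf y\|_n\}.$$
By duality, this gives the first two bounds of the theorem. If $\mathbf y$ is a coordinate vector, (F2) gives $\|f_{\mathbf y}\|\lesssim n^{-1}h^{-d/2}$, and the third bound follows. ∎

**Proof of Theorem 3.** We work on $\mathcal E_n$, conditionally on the covariates.

*Bias.* If $\alpha>m$, let $\bar g=\Pi g$. Then
$$\|g-\bar g\|_\infty\lesssim h^\alpha,\qquad \|\nabla^m\bar g\|_\infty\lesssim1,\qquad \|\partial^\beta(g-\bar g)\|_\infty\lesssim h^{\alpha-|\beta|}\le b^{-|\beta|}\Delta_n.$$
The last inequality is immediate if $b=h$. If $b>h$, it follows from $\Delta_n\ge b^m$.

If $\alpha\le m$, let $g_b$ be the projection of $g$ given by (F3) for equally spaced knots with spacing $\asymp b$, and put $\bar g=\Pi g_b$. Applying (F3) at both scales gives
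$$\|g-\bar g\|_\infty\lesssim b^\alpha,\qquad \|\nabla^m\bar g\|_\infty\lesssim b^{\alpha-m},\qquad \|\partial^\beta(g-\bar g)\|_\infty\lesssim b^{\alpha-|\beta|}.$$

In either case, $u=L\mathbf g-\bar g$ satisfies
$$\langle u,v\rangle_n+\tau J(u,v)=\langle g-\bar g,v\rangle_n-\tau J(\bar g,v).$$
Hence (A.9) and $\tau\le b^{2m}$ yield
$$\|\partial^\beta(L\mathbf g-g)\|_\infty\lesssim b^{-|\beta|}\Delta_n.\tag{A.10}$$

*Stochastic term.* On each cell, $\partial^\beta L\boldsymbol\varepsilon$ is a polynomial of fixed degree. Its supremum over $\mathcal Z$ is therefore at most a constant times its maximum over a deterministic set of $O(k^d)=O(n)$ points.

Under Assumption 3(a), Theorem 2 and a union bound show that this maximum is
$$O_p\big[b^{-|\beta|}\{\ln n/(nb^d)\}^{1/2}\big].$$

Under Assumption 3(b), truncate the errors at $Kn^{1/q}$. The probability that any error changes is $O(K^{-q})$. The truncated errors have conditional means $O(n^{1/q-1})$, which contribute $O(b^{-|\beta|}n^{-1/2})$ by the first bound of Theorem 2. Bernstein's inequality and the other two bounds show that the centered part is
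$$O_p\Big[b^{-|\beta|}\Big\{\sqrt{\frac{\ln n}{nb^d}}+\frac{n^{1/q}\ln n}{n(bh)^{d/2}}\Big\}\Big].$$
The second term is at most a constant times the first, because $k^d\ln n=O(n^{1-2/q})$.

This proves (1). Under (a) or (b), $b\asymp(\ln n/n)^{1/(2\alpha+d)}$ and $\Delta_n\asymp b^\alpha$, which gives the stated rate. ∎

**Proof of Proposition 1.** Choose a basis $\phi_l$ of $\mathcal S$ that is orthonormal for $\langle\cdot,\cdot\rangle_n$ and diagonalizes $J$. By (F2) and Lemma 1, the eigenvalues are $O(k^{2m})$. The conditional covariance matrix of the coefficients of $L\boldsymbol\varepsilon$ is therefore at least $cn^{-1}(1+\tau k^{2m})^{-2}$ times the identity. Since $\tau=b^{2m}\ge k^{-2m}$, the integrated variance is
$$\gtrsim n^{-1}(bk)^{-4m}\sum_l\|\nabla^j\phi_l\|^2.$$
The sum is a trace, so it dominates the corresponding sum over any orthonormal family. Take $\asymp k^d$ normalized interior B-splines with disjoint supports. By Friedrichs' inequality, each contributes $\gtrsim k^{2j}$. This gives the lower bound $k^{d+2j}/\{n(bk)^{4m}\}$, as claimed. ∎

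**Proof of Theorem 4.** Let $\mathbf R_0$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of spline values. Its rank is $O(k^d)$. The matrix $\mathbf R$ is symmetric and satisfies $0\le\mathbf R\le\mathbf R_0$, so
$$(\mathbf I-\mathbf R)^2\ge\mathbf I-\mathbf R_0.$$
Write $\mathbf X=\mathbf H+\mathbf N$, where $\mathbf H$ has rows $\mathrm E(\mathbf x_i^\top\mid\mathbf z_i)$. Conditional second moments give
$$\mathbf N^\top\mathbf R_0\mathbf N=O_p(k^d),\qquad \mathbf H^\top(\mathbf I-\mathbf R_0)\mathbf N=O_p(\sqrt n).$$
Hence $\tilde{\mathbf X}^\top\tilde{\mathbf X}/n\ge\mathbf N^\top\mathbf N/n-o_p(1)\mathbf I$. By Assumption 4, the inverse of the left side is $O_p(1)$.

With probability tending to one,
$$\hat{\boldsymbol\theta}-\boldsymbol\theta=(\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-1}\tilde{\mathbf X}^\top(\mathbf I-\mathbf R)(\mathbf g+\boldsymbol\varepsilon).$$
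The index $0$ is admissible whenever $\beta$ is. By (A.10) and the Cauchy–Schwarz inequality, the term in $\mathbf g$ is $O_p(\Delta_n)$. The term in $\boldsymbol\varepsilon$ is $O_p(n^{-1/2})$, by its conditional variance.

Finally,
$$\hat g-\hat g_0=-L\{\mathbf X(\hat{\boldsymbol\theta}-\boldsymbol\theta)\}.$$
Since the $\mathbf x_i$ are bounded, Theorem 2 gives
$$\|\partial^\beta(\hat g-\hat g_0)\|_\infty=O_p\{b^{-|\beta|}(\Delta_n+n^{-1/2})\}.$$
This is dominated by the right side of (1). ∎
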